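# Detecting weak factors in one-bit matrix completion

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous cherchons à partir de quel seuil $n$ observations binaires révèlent qu'une matrice $m\times m$ est de rang supérieur à $r$, pour $m\log m\lesssim n\le m^2$. La matrice, de rang et de coefficients bornés, comporte $r$ facteurs forts bien dispersés et un reste diffus de taille $\rho$. Le lien $f$ est connu, analytique et log-concave. Si la loi d'échantillonnage est connue et minorée, et si $f''/f'$ n'est pas rationnelle (logit), la détection est possible dès que $\rho^2\gtrsim n^{-1/2}$. Cette vitesse est optimale. Si $f''/f'$ est rationnelle (probit), le seuil vaut $m/n$ à un logarithme près, pourvu que $n\ge m^{1+\vartheta}$ avec $\vartheta>0$ et que la borne sur le rang soit assez grande. Le gain disparaît aussi quand la loi d'échantillonnage est inconnue.

**Mots-clés.** Complétion de matrice, test de rang, facteurs faibles.

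**Abstract.** The nuclear-norm penalized estimator for one-bit matrix completion adapts to the rank without determining it. We ask when $n$ binary observations reveal that an $m\times m$ matrix has rank larger than $r$, for $m\log m\lesssim n\le m^2$. The matrix has bounded rank and entries. It consists of $r$ strong, well-spread factors and a non-spiky remainder of root-mean-square size $\rho$. The link $f$ is known, analytic and log-concave. Estimating the remainder requires $\rho^2\gtrsim m/n$. We show that it can be detected as soon as $\rho^2\gtrsim n^{-1/2}$ if the sampling distribution is known and bounded below, and $f''/f'$ is not a rational function, as for the logit. This rate is optimal. If $f''/f'$ is rational, as for the probit, the threshold is $m/n$ up to a logarithm, provided that $n\ge m^{1+\vartheta}$ with $\vartheta>0$ and that the rank bound is large enough. The gain also disappears when the sampling distribution is unknown.

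**Keywords.** Matrix completion, rank testing, weak factors.

## 1 Introduction

A music service that records likes and dislikes can describe its listeners by a low-rank matrix, whose rank counts the factors that drive their tastes. Recovering this matrix from a few binary responses is the one-bit matrix completion problem of Davenport *et al.* [7]. Their method and that of Cai and Zhou [2] take as input a bound on the rank or on a related norm.

Salmon, Lafond, Klopp and Moulines [12] point out that such a bound is rarely at hand, and they give an estimator that does without it. For an $m\times m$ matrix of bounded rank and entries, its mean squared error from $n$ observations is $O(m\log m/n)$; see also [8]. It uses a known link function but does not need to know the sampling distribution.

Can the unknown rank itself be learned? Let $\rho$ be the root-mean-square distance from the matrix to the matrices of rank $r$. Thresholding the estimator of [12] shows that the rank exceeds $r$ when $\rho^2\gg m\log m/n$. The guarantee for the information criterion of Chen and Li [4] requires $\rho^2\gg m/n$. The rank test of Carpentier *et al.* [3] for real-valued data works at the same scale. This scale is the spectral threshold, below which an additional factor cannot be estimated. We know of no rank test for one-bit data that works below it.

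We show that such a test exists if the $r$ strong factors are well spread and the remainder has bounded rank and is not spiky. These structural conditions are stronger than those of [3, 4]. For the logistic link and a known sampling distribution, the detection threshold is then $\rho^2\asymp n^{-1/2}$. When $n\asymp m\log m$, a singular value of order $m^{3/4}$ is detected, while the spectral threshold is $m/\sqrt{\log m}$.

We also determine when this gain occurs. Among analytic log-concave links, it holds for every fixed rank bound exactly when $f''/f'$ is not a rational function. It requires knowledge of the sampling distribution, although that distribution factors out of the likelihood. The latter phenomenon is of the kind described by Robins and Ritov [11].

A factor too weak to be estimated acts as extra noise inside the link, and shifts the apparent parameter matrix by a term proportional to $f''/f'$. This attenuation is classical in random effects models, where it is only a rescaling for the probit [14]. It also underlies tests for neglected heterogeneity [6].

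Two difficulties arise in our setting. First, the shift must be distinguished from all low-rank matrices, whatever the weak factors are. This leads to the rationality criterion. Second, estimating the strong factors creates a bias of order $m/n$, which exceeds the signal. General higher-order bias corrections are developed in [1, 9]. We use a simple one based on complex sample weights, related to Stefanski's use of imaginary Gaussian noise [13].

### 1.1 Notations

For a real or complex $m\times m$ matrix $H$ we write

$$|H|_p:=\Big(\frac1{m^2}\sum_{i,j}|H_{ij}|^p\Big)^{1/p},\qquad |H|_\infty:=\max_{i,j}|H_{ij}| .$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\sigma_l(H)$ is the $l$-th largest singular value. Scalar functions and quotients act entrywise, and $\circ$ is the entrywise product. The matrices $E_{ij}$ form the canonical basis. For a fixed integer $r\ge1$ we put

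$$\rho(X):=\min_{\operatorname{rank}Z\le r}|X-Z|_2 .$$

A family $a_1,\dots,a_m\in\mathbb R^r$ is *$(\kappa,t_0)$-spread* if $\|a_i\|\le\kappa$ for all $i$, and every ball of radius $t\ge t_0$ contains at most $\kappa t^rm$ of the $a_i$. We apply the same term to the matrix $A$ with rows $a_i$. If $t_0$ is small enough in terms of $\kappa$ and $r$, then

$$m^{-1}A^\top A\succeq c(\kappa,r)I_r\quad\text{with } c(\kappa,r)>0. \tag{1}$$

Indeed, for a unit vector $e$, the slab $\{\|x\|\le\kappa,\ |e\cdot x|\le t\}$ is covered by $O(t^{1-r})$ balls of radius $t$. For a small constant $t$ it therefore contains at most half of the points.

The positive constants $c,C$ may change from line to line. They never depend on $m$, $n$, or the parameter $\delta$ introduced below.

### 1.2 Model Specification

The unknown matrix $X^*\in\mathbb R^{m\times m}$ satisfies $|X^*|_\infty\le\gamma$ for a known $\gamma>0$. We observe $n$ independent pairs $(\omega_t,Y_t)$. The index $\omega_t=(i_t,j_t)$ has distribution $\Pi=(\pi_{ij})$, and the response $Y_t\in\{-1,1\}$ satisfies

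$$\mathbb P(Y_t=1\mid\omega_t)=f(X^*_{\omega_t}).$$

We write $y_t:=\mathbb 1_{\{Y_t=1\}}$ and $\rho:=\rho(X^*)$.

**Assumption 1.** The link $f:\mathbb R\to(0,1)$ is known and real analytic, $f'>0$, and both $f$ and $1-f$ are log-concave.

The estimator of [12] is

$$\hat X\in\underset{|X|_\infty\le\gamma}{\arg\min}\ \Big\{-\frac1n\sum_{t}\big[y_t\log f(X_{\omega_t})+(1-y_t)\log(1-f(X_{\omega_t}))\big]+\lambda\sum_l\sigma_l(X)\Big\}.$$

We use the following case of [8, Corollary 2]. Suppose that $1/3\le m^2\pi_{ij}\le3$ for all $i,j$, and that $m\log m\le n\le m^2$. Take $\lambda=C_{f,\gamma}\sqrt{\log(2m)/(mn)}$ with the constant given there. Then, with probability at least $1-3/(2m)$,

$$|\hat X-X^*|_2^2\le C'_{f,\gamma}\,\max(1,\operatorname{rank}X^*)\,\frac{m\log m}{n}. \tag{2}$$

## 2 Main results

The results depend on the link through the function

$$g:=f''/f' .$$

It equals $-\tanh(x/2)$ for the logit, $1-e^x$ for the complementary log-log link, and $-x$ for the probit.

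The next assumption measures how well the sampling distribution is known.

**Assumption 2.** There are a known distribution $\Pi^0$ and a number $\delta\in[0,1/2]$ such that, for all $i,j$,

$$\pi^0_{ij}\ge\frac1{\mu m^2}\qquad\text{and}\qquad\Big|\frac{\pi_{ij}}{\pi^0_{ij}}-1\Big|\le\delta .$$

The last assumption describes the matrix, in terms of an integer $k\ge1$ and a number $\kappa\ge1$.

**Assumption 3.** We have $|X^*|_\infty\le\gamma$ and $\operatorname{rank}X^*\le r+k$. There are $(\kappa,1/\log m)$-spread matrices $A,B\in\mathbb R^{m\times r}$ such that

$$|X^*-AB^\top|_\infty\le\kappa\,\rho(X^*).$$

The matrices $A$ and $B$ are unknown. For a suitable $\kappa$, rows drawn independently from a bounded, compactly supported density are spread with probability tending to one, by the Vapnik–Chervonenkis inequality for balls. The displayed inequality says that the weak part is not concentrated on a small set of entries.

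Our first result estimates the strength of the weak part up to constant factors.

**Theorem 1.** *Suppose that Assumption 1 holds and that $g$ is not a rational function. Fix $r,k,\gamma,\kappa,\mu$ and $\alpha\in(0,1)$. There are constants $c,C,m_0$ and a randomized statistic $T$, not depending on $\delta$, with the following property. If $m\ge m_0$, $Cm\log m\le n\le m^2$, and Assumptions 2 and 3 hold, then with probability at least $1-\alpha$,*

$$c\rho^2-C\big(n^{-1/2}+\delta^2\big)\ \le\ T\ \le\ C\big(\rho^2+n^{-1/2}+\delta^2\big).$$

The statistic is computed from $\hat X$ in polynomial time. Its tuning constants come in part from a compactness argument, so they are not explicit.

To state the optimal rates, take $\Pi^0$ uniform and consider testing

$$H_0:\ \rho(X^*)=0\qquad\text{against}\qquad H_1:\ \rho(X^*)\ge s .$$

Let $\rho_{\rm sep}$ be the infimum of the $s$ for which some test has worst-case error probabilities summing to at most $1/2$. The worst case is over all $(X^*,\Pi)$ satisfying Assumptions 2 and 3.

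**Theorem 2.** *Suppose that Assumption 1 holds. Fix $r,k,\gamma$ and $\kappa\ge\kappa_0(f,r,\gamma)$. Let $m$ be even and large enough, and let $Cm\log m\le n\le m^2$.*

*(i) If $g$ is not rational, then*

$$c\Big[\frac1{\sqrt n}+\min\Big(\delta^2,\frac mn\Big)\Big]\le\rho_{\rm sep}^2\le C\Big[\frac1{\sqrt n}+\min\Big(\delta^2,\frac{m\log m}n\Big)\Big].$$

*(ii) Let $g$ be rational and fix $\vartheta>0$. If $n\ge m^{1+\vartheta}$ and $k\ge k_0(f,r,\vartheta)$, then for every $\delta\in[0,1/2]$,*

$$c\,\frac mn\le\rho_{\rm sep}^2\le C\,\frac{m\log m}{n}.$$

*(iii) For the probit link, $\rho_{\rm sep}^2\ge c\min(m/n,n^{-1/4})$ for every $k\ge1$ and $\delta\in[0,1/2]$.*

For the logit with $\delta=0$, the rate is thus $n^{-1/2}$, with no logarithmic loss. A relative uncertainty of order $\sqrt{m/n}$ on the sampling probabilities removes the gain. The proof shows that this remains true even if the row and column marginals are exactly uniform.

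Finally, the factors detected by Theorem 1 may be impossible to estimate.

**Proposition 3.** *In the setting of Theorem 2, let $\Pi$ be uniform. There are a matrix $L$ of rank $r$ and a random sign matrix $S$ of rank one such that, for $0<s\le c$, the matrix $X^*=L+sS$ satisfies Assumption 3 with $\rho=s$. Every estimator $\hat S$, even one that knows $L$ and $s$, satisfies*

$$\mathbb E|\hat S-S|_2^2\ge1-Cs\sqrt{n/m}.$$

For the logit and $n^{-1/2}\ll s^2\ll m/n$, one can therefore establish that the factor exists, although no estimate of it improves asymptotically on zero.

## 3 Proof of Theorem 1

We use a small constant $\varepsilon>0$, which is fixed at the end. The constants $c,C$ in the intermediate bounds do not depend on $\varepsilon$. We take $m$ and $n/(m\log m)$ large enough in terms of $\varepsilon$. If a step of the construction is undefined, we set $T=0$.

### 3.1 Reductions

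Keep each observation with probability $1/(\mu m^2\pi^0_{\omega_t})$. With probability at least $1-e^{-cn}$, at least $n/(4\mu)$ observations remain. They are independent, and their indices have probabilities $w_{ij}/m^2$, where

$$1/3\le w_{ij}\le3,\qquad|w_{ij}-1|\le4\delta .$$

We may thus assume this form for $\Pi$, after changing $n$ by a constant factor. Split the sample into four parts of size $\lfloor n/4\rfloor$.

Compute $\hat X$ from the first part. By (2), we may work on the event $|\hat X-X^*|_2\le\varepsilon$. On this event $|\rho(\hat X)-\rho|\le\varepsilon$. If $\rho(\hat X)>2\varepsilon$, we set $T=\rho(\hat X)^2$, which is within constant factors of $\rho^2$.

From now on $\rho(\hat X)\le2\varepsilon$, so that $\rho\le3\varepsilon$. With $L:=AB^\top$ we then have $|X^*-L|_\infty\le C\varepsilon$.

### 3.2 An entrywise pilot

We first refine $\hat X$ row by row and column by column, in the spirit of [5].

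**Lemma 4.** *From $\hat X$ and the second part of the sample one can compute $\hat A,\hat B\in\mathbb R^{m\times r}$ such that, with probability at least $1-1/m$, both are $(C,C\varepsilon)$-spread and $\hat L:=\hat A\hat B^\top$ satisfies $|\hat L-X^*|_\infty\le C\varepsilon$.*

*Proof.* By (1), $\sigma_r(L)\ge cm$. Also $|\hat X-L|_2\le C\varepsilon$. Let $U,V$ contain the top $r$ left and right singular vectors of $\hat X$, scaled so that $U^\top U=V^\top V=I_r/m$. Put

$$\hat\Sigma=U^\top\hat XV,\qquad\Sigma=U^\top LV .$$

Then $\|\hat\Sigma-\Sigma\|\le C\varepsilon$ and $\sigma_r(\hat\Sigma)=\sigma_r(\hat X)/m\ge c$, so both matrices have bounded inverses. In the product $\Sigma=(U^\top A)(B^\top V)$ both factors are bounded. Hence $M:=U^\top A$ has a bounded inverse too. The matrices

$$A':=LV\Sigma^{-1}=AM^{-1},\qquad B':=L^\top U=BM^\top$$

are therefore $(C,1/\log m)$-spread, and $L=A'B'^\top$.

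Measure distances between vectors of length $m$ in root mean square. Row $i$ of $L$ equals $a_i'^\top U^\top L$. It lies within $C\varepsilon$ of $a_i'^\top U^\top\hat X=m\,a_i'^\top\hat\Sigma V^\top$. Let $x$ range over an $\varepsilon$-net of a ball of radius $C$ in $\mathbb R^r$, and clip the vectors $mx^\top V^\top$ to $[-\gamma,\gamma]$. This gives $O(\varepsilon^{-r})$ candidates, and each row of $X^*$ is within $C\varepsilon$ of one of them.

For each row, select the candidate $h$ that minimizes the average of $(y_t-f(h_{j_t}))^2$ over the observations in that row. The excess risk of $h$ is comparable to its squared distance from the row of $X^*$. By the Chernoff and Hoeffding inequalities and a union bound, the following holds with probability at least $1-1/(2m)$: every row has at least $cn/m$ observations, and all these averages are within $\varepsilon^2$ of their expectations.

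On this event the selected rows form a matrix $X_1$ whose rows are all within $C\varepsilon$ of those of $L$. The same procedure on columns gives a matrix $X_2$. Set

$$\hat A=X_1V\hat\Sigma^{-1},\qquad\hat B=X_2^\top U .$$

Their rows are within Euclidean distance $C\varepsilon$ of those of $A'$ and $B'$. Both claims follow. ∎

We now condition on the first two parts of the sample, and assume that the conclusion of Lemma 4 holds.

### 3.3 A holomorphic fit of rank $r$

Let $P_1,P_2$ be the orthogonal projections onto the column spaces of $\hat A$ and $\hat B$. By (1), their entries are at most $C/m$ in absolute value. Put

$$\mathcal P(H)=P_1H+HP_2-P_1HP_2,\qquad\mathcal T=\mathcal P(\mathbb C^{m\times m}).$$

Then $|\mathcal P(H)|_p\le C|H|_p$ for $p\in\{1,\infty\}$. Define

$$z_L:=\mathcal P\Big(\frac{f(L)-f(\hat L)}{f'(\hat L)}\Big).$$

Fix a compact convex complex neighbourhood $\Omega$ of $[-\gamma-1,\gamma+1]$ on which $f$ is holomorphic and $f'$ does not vanish.

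**Lemma 5.** *There are a constant $\eta>0$, independent of $\varepsilon$, and a holomorphic map $\Lambda$ on $\mathcal B:=\{z\in\mathcal T:|z|_\infty<2\eta\}$ with the following properties.*

*(a) $\Lambda(z)$ has rank at most $r$, has entries in $\Omega$, and is real when $z$ is real.*

*(b) $|\Lambda(z)-\Lambda(z')|_p\le C|z-z'|_p$ for $p\in\{1,\infty\}$.*

*(c) $\Lambda(0)=\hat L$, $z_L\in\mathcal B$, and $\Lambda(z_L)=L$.*

*The map $\Lambda$ is determined by $f$, $\hat A$ and $\hat B$.*

*Proof.* For $H\in\mathcal T$, let $\mathcal N(H)=F_1F_0^{-1}F_2$, where

$$F_1=\frac{(\hat L+H)\hat B}m,\qquad F_0=\frac{\hat A^\top(\hat L+H)\hat B}{m^2},\qquad F_2=\frac{\hat A^\top(\hat L+H)}m .$$

By (1), when $|H|_\infty\le c$ the entries of $F_1,F_0^{-1},F_2$ are bounded, and they differ from their values at $H=0$ by at most $C|H|_\infty$. Direct computation gives $\mathcal N(0)=\hat L$ and $\mathrm d\mathcal N(0)h=\mathcal P(h)=h$ for $h\in\mathcal T$. By the product rule,

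$$\big|(\mathrm d\mathcal N(H)h-h)_{ij}\big|\le C|H|_\infty\Big(\frac1m\sum_{l}|h_{il}|+\frac1m\sum_l|h_{lj}|+|h|_1\Big).$$

It follows that the map

$$G(H):=\mathcal P\Big(\frac{f(\mathcal N(H))-f(\hat L)}{f'(\hat L)}\Big)$$

satisfies $G(0)=0$ and $|\mathrm dG(H)h-h|_p\le C|H|_\infty|h|_p$ for $p\in\{1,\infty\}$.

Choose $\eta$ so that, on the ball $|H|_\infty\le4\eta$, this bound is at most $|h|_p/2$ and $\mathcal N(H)$ has entries in $\Omega$. For $z\in\mathcal B$, the map $H\mapsto z+H-G(H)$ preserves this ball and is a $1/2$-contraction in both norms. Its unique fixed point $H(z)$ is a uniform limit of holomorphic iterates, so it is holomorphic. It is real for real $z$, and it is $2$-Lipschitz in both norms. Put $\Lambda(z)=\mathcal N(H(z))$. This gives (a), (b) and $\Lambda(0)=\hat L$.

Finally let $H_L=\mathcal P(L-\hat L)$. Both $|H_L|_\infty$ and $|z_L|_\infty$ are at most $C\varepsilon<\eta$. We have $(\hat L+H_L)\hat B=L\hat B$ and $\hat A^\top(\hat L+H_L)=\hat A^\top L$. Since $L$ has rank $r$,

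$$\mathcal N(H_L)=L\hat B(\hat A^\top L\hat B)^{-1}\hat A^\top L=L .$$

Hence $G(H_L)=z_L$, and $H(z_L)=H_L$ by uniqueness. ∎

### 3.4 Complex weights

For each observation in the third part of the sample, put

$$Z_t=m^2\,\frac{y_t-f(\hat L_{\omega_t})}{f'(\hat L_{\omega_t})}\,\mathcal P(E_{\omega_t}),\qquad z^*:=\mathbb EZ_t=\mathcal P\Big(w\circ\frac{f(X^*)-f(\hat L)}{f'(\hat L)}\Big).$$

By Lemma 4 and Assumption 3,

$$|z^*|_\infty\le C\varepsilon\le\eta/2,\qquad|z^*-z_L|_\infty\le C(\rho+\delta). \tag{3}$$

The bound on the entries of $P_1$ and $P_2$ gives

$$|(Z_t)_{ij}|\le C\big(1+m\mathbb 1_{\{i=i_t\}}+m\mathbb 1_{\{j=j_t\}}\big). \tag{4}$$

Let $q=\lceil\log_2n\rceil$, and define $\theta_1,\dots,\theta_q\in\mathbb C$ by

$$\prod_{l=1}^q(1+\theta_lx)=\sum_{j=0}^q\frac{x^j}{j!}.$$

Taking logarithms near $x=0$ shows that

$$\sum_l\theta_l=1,\qquad\sum_l\theta_l^j=0\quad(2\le j\le q). \tag{5}$$

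Moreover $|\theta_l|\le8/q$. Indeed, for $|x|\le q/8$ the polynomial differs from $e^x$ by at most $2(e/8)^{q+1}<e^{-q/8}\le|e^x|$, so it has no zero there.

Form $q$ disjoint batches of size $\lfloor n/(4q)\rfloor$. Let $\bar Z_l$ be the mean of the $Z_t$ in batch $l$, and set

$$\zeta:=\sum_{l=1}^q\theta_l\bar Z_l .$$

**Lemma 6.** *Let $F:\mathcal B\to\mathbb C$ be holomorphic, with $|F(z)-F(z')|\le|z-z'|_1$. For $x\ge1$, with probability at least $1-n^{-2}-x^{-2}$, we have $\zeta\in\mathcal B$ and*

$$|F(\zeta)-F(z^*)|\le Cx/\sqrt n .$$

*Proof.* Write $\xi=\zeta-z^*=\sum_tc_t(Z_t-z^*)$, where $|c_t|\le C/n$. By (4), each entry of $\xi$ is a sum of independent centered terms bounded by $Cm/n$, with total variance at most $Cm/n$. The moment form of Bernstein's inequality gives

$$\big(\mathbb E|\xi|_\infty^{2q}\big)^{1/(2q)}\le Cm^{1/q}\Big(\sqrt{\frac{qm}n}+\frac{qm}n\Big)\le\frac\eta4 , \tag{6}$$

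because $m^{1/q}\le2$ and $q\le C\log m$. Thus $|\xi|_\infty\le\eta/2$ with probability at least $1-4^{-q}\ge1-n^{-2}$.

Let $F^{[j]}$ be the homogeneous term of degree $j$ in the Taylor series of $F$ at $z^*$. Cauchy's estimates along complex lines give, for all $v,h\in\mathcal T$,

$$|F^{[j]}(v)|\le\eta\,(|v|_\infty/\eta)^j,\qquad|\mathrm dF^{[j]}(v)h|\le(|v|_\infty/\eta)^{j-1}|h|_1 . \tag{7}$$

Put $Q=\sum_{j=1}^qF^{[j]}$. When $|\xi|_\infty\le\eta/2$, we get $|F(\zeta)-F(z^*)-Q(\xi)|\le\eta2^{-q}\le\eta/n$.

We claim that $\mathbb EQ(\xi)=0$. Let $\ell$ be a complex linear form on $\mathcal T$, and write $\log\mathbb Ee^{u\ell(\bar Z_1-z^*)}=\sum_{j\ge2}d_ju^j$ for small complex $u$. By independence and (5),

$$\log\mathbb Ee^{u\ell(\xi)}=\sum_{j\ge2}d_ju^j\sum_l\theta_l^j=O(u^{q+1}).$$

So $\mathbb E\ell(\xi)^j=0$ for $1\le j\le q$. Powers of linear forms span the homogeneous polynomials, which proves the claim.

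Now resample one observation, and let $\xi'$ be the resulting value of $\xi$. By (4), $|\xi-\xi'|_1\le C/n$. By (6), $\max(|\xi|_\infty,|\xi'|_\infty)$ has $L^{2q}$ norm at most $\eta/2$. Applying (7) on the segment from $\xi$ to $\xi'$ gives

$$\big(\mathbb E|Q(\xi)-Q(\xi')|^2\big)^{1/2}\le\frac Cn\sum_{j=1}^q2^{1-j}\le\frac{2C}n .$$

The Efron–Stein inequality yields $\mathbb E|Q(\xi)|^2\le C/n$. Chebyshev's inequality completes the proof. ∎

### 3.5 The curvature term has large rank

Call a kernel *of finite rank* if it is a finite sum of products of a measurable function of $a$ and a measurable function of $b$.

**Lemma 7.** *Let $g$ be real analytic on $\mathbb R$, and let $\nu_1,\nu_2$ be absolutely continuous probability measures on $\mathbb R^r$. Suppose that*

$$W(a,b)\,g(a\cdot b)=\tilde W(a,b)\qquad\nu_1\otimes\nu_2\text{-a.e.},$$

*where $W$ and $\tilde W$ have finite rank and $W$ is not almost everywhere zero. Then $g$ is a rational function.*

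*Proof.* **Step 1: a relation between dilates of $g$.** Write $W(a,b)=\varphi(a)\cdot\psi(b)$, with the coordinates of $\psi$ linearly independent modulo null sets. Choose a subspace $\mathcal V$ of minimal dimension $d$ such that the event $\varphi(a)\in\mathcal V\setminus\{0\}$ has positive probability. Condition $\nu_1$ on this event and take coordinates in $\mathcal V$. Then $\varphi(a)\in\mathbb R^d$ gives no mass to any proper subspace, and $\nu_2(\psi\ne0)>0$.

Suppose that $\tilde W$ has $d'$ terms. Draw $N=d(d'+1)$ independent points $a_{ls}$ from $\nu_1$, with $l\le d$ and $s\le d'+1$. Almost surely, the assumed identity holds at each of them for almost every $b$, and any $d$ of the vectors $\varphi(a_{ls})$ are linearly independent.

For each $l$, the $d'+1$ functions $\tilde W(a_{ls},\cdot)$ are linearly dependent. So there is a nonzero vector $(c_{ls})_s$ such that

$$\Big(\sum_sc_{ls}\,g(a_{ls}\cdot b)\,\varphi(a_{ls})\Big)\cdot\psi(b)=0\qquad\nu_2\text{-a.e.}$$

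The determinant of the $d$ vectors in parentheses vanishes on a set of positive Lebesgue measure. It is analytic in $b$, so it vanishes identically. In its multilinear expansion, the coefficient of $\prod_lg(a_{ls_l}\cdot b)$ is

$$\det\big(\varphi(a_{1s_1}),\dots,\varphi(a_{ds_d})\big)\prod_lc_{ls_l},$$

which is nonzero for some choice of $(s_l)$.

Relabel the points $a_1,\dots,a_N$. We have shown that the $2^N$ functions $b\mapsto\prod_{l\in I}g(a_l\cdot b)$, for $I\subset\{1,\dots,N\}$, are linearly dependent. Their Gram determinant on the unit ball is analytic in $(a_1,\dots,a_N)$ and vanishes on a set of positive measure. It therefore vanishes everywhere. Restricting all vectors to one coordinate axis, we obtain:

$(*)$ For all real $x_1,\dots,x_N$, the $2^N$ functions $y\mapsto\prod_{l\in I}g(x_ly)$ are linearly dependent.

**Step 2: an analytic identity.** Take the least $N\ge1$ for which $(*)$ holds. Fix $x_1,\dots,x_{N-1}$ whose $2^{N-1}$ products, denoted $p_l(y)$, are linearly independent.

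The Gram matrix on $[-1,1]$ of the functions $p_l(y)$ and $g(xy)p_l(y)$ is analytic in $x$ and always singular. It has a nonzero kernel vector over the fraction field of the analytic functions of $x$. Clearing denominators gives analytic functions $c_l,\tilde c_l$ such that

$$g(xy)\sum_lc_l(x)p_l(y)=\sum_l\tilde c_l(x)p_l(y).$$

Since the $p_l$ are independent, the $c_l$ are not all identically zero.

**Step 3: rationality.** Let $\mathcal F$ be the real span of the $p_l$, and let $g_j$ be the Taylor coefficients of $g$ at zero. Expanding the last identity in $x$ gives

$$\sum_{j\le i}g_jy^jv_{i-j}(y)=\tilde v_i(y)\qquad(i\ge0),$$

where $v_i,\tilde v_i\in\mathcal F$ and some $v_i$ is nonzero.

View the fraction field of the analytic functions of $y$ as a vector space over $\mathbb R(y)$. Choose an $\mathbb R(y)$-linear form $\ell$ on the span of $\mathcal F$ that does not vanish at this $v_i$. After multiplying $\ell$ by a polynomial, we may assume that $\ell(\mathcal F)$ consists of polynomials. Their degrees are bounded, since $\mathcal F$ has finite dimension. Applying $\ell$ gives an identity of formal power series

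$$g(xy)R(x,y)=\tilde R(x,y),$$

where $R\ne0$ and both $R$ and $\tilde R$ have bounded degree in $y$.

Multiplication by $g(xy)$ preserves the difference $i-j$ of the exponents of a monomial $x^iy^j$. Keep only the monomials with one value of $i-j$ that occurs in $R$. Finitely many remain in $R$ and in $\tilde R$. Setting $y=1$ shows that $g$ times a nonzero polynomial is a polynomial. ∎

Let $\Phi_J(x)$ be the vector of all monomials of degree at most $J$ in $x\in\mathbb R^r$.

**Lemma 8.** *Let $g$ be real analytic on $\mathbb R$ and not rational. For all $r,K$ and $\kappa_1$ there are an integer $J$ and numbers $c_0,t_0>0$ with the following property. If $(a_i)$ and $(b_j)$ are $(\kappa_1,t_0)$-spread, and $D$ is a real matrix with $\operatorname{rank}D\le K$ and $|D|_\infty\le\kappa_1|D|_2$, then*

$$\sigma_{2K+1}\Big(\frac1{m^2}\sum_{i,j}D_{ij}^2\,g(a_i\cdot b_j)\,\Phi_J(a_i)\Phi_J(b_j)^\top\Big)\ge c_0|D|_2^2 .$$

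*Proof.* Otherwise, for each $J$ there is a counterexample with $c_0=t_0=1/J$ and $|D|_2=1$. Among the columns of $D$, choose a basis of maximal volume of its column space. By Cramer's rule, $D_{ij}=u_i\cdot v_j$ with $u_i\in[-\kappa_1,\kappa_1]^K$ and $v_j\in[-1,1]^K$.

Along a subsequence, the empirical laws of $(a_i,u_i)$ and of $(b_j,v_j)$ converge weakly. Let $(a,u)$ and $(b,v)$ be independent with the limiting laws. The laws $\nu_1,\nu_2$ of $a$ and $b$ give mass at most $\kappa_1t^r$ to every open ball of radius $t$, so they are absolutely continuous. The kernel

$$W(a,b)=\mathbb E[(u\cdot v)^2\mid a,b]=\operatorname{tr}\big(\mathbb E[uu^\top\mid a]\,\mathbb E[vv^\top\mid b]\big)$$

is bounded, has finite rank and has mean one.

Fix $J_0$. The matrix of degree $J_0$ is a submatrix of the one of degree $J\ge J_0$. Its limit $\mathbb E[W(a,b)g(a\cdot b)\Phi_{J_0}(a)\Phi_{J_0}(b)^\top]$ therefore has rank at most $2K$. Polynomials are dense in $L^2(\nu_1)$ and $L^2(\nu_2)$, so the integral operator with kernel $W(a,b)g(a\cdot b)$ has rank at most $2K$. This contradicts Lemma 7. ∎

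### 3.6 End of the proof

Put $K=2r+k$ and $D=X^*-\Lambda(z^*)$. By Lemma 5, (3) and Assumption 3, the matrix $D$ is real and

$$\operatorname{rank}D\le K,\qquad\rho\le|D|_2\le|D|_\infty\le C_1(\rho+\delta). \tag{8}$$

Take $\kappa_1$ larger than $2C_1$ and than the spreading constant of Lemma 4. Neither depends on $\varepsilon$. Let $J,c_0,t_0$ be given by Lemma 8. With $\hat a_i,\hat b_j$ the rows of $\hat A,\hat B$, define

$$\mathcal M(H)=\frac1{m^2}\sum_{i,j}H_{ij}\Phi_J(\hat a_i)\Phi_J(\hat b_j)^\top,\qquad\Psi(z)=\mathcal M\Big(w\circ\frac{f(X^*)-f(\Lambda(z))}{f'(\Lambda(z))}\Big).$$

Note that $\operatorname{rank}\mathcal M(H)\le\operatorname{rank}H$ and $\|\mathcal M(H)\|\le C|H|_1$.

Let $\hat\Psi$ be the average, over the fourth part of the sample, of

$$\frac{y_t-f(\Lambda(\zeta)_{\omega_t})}{f'(\Lambda(\zeta)_{\omega_t})}\,\Phi_J(\hat a_{i_t})\Phi_J(\hat b_{j_t})^\top .$$

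The statistic is

$$T:=\sigma_{K+1}(\hat\Psi).$$

Given $\zeta\in\mathcal B$, the matrix $\hat\Psi$ is an average of bounded independent matrices with mean $\Psi(\zeta)$. The entries of $\Psi$ are bounded in number, holomorphic, and $C$-Lipschitz for $|\cdot|_1$. By Chebyshev's inequality and Lemma 6, with probability at least $1-\alpha/2$,

$$|T-\sigma_{K+1}(\Psi(z^*))|\le\|\hat\Psi-\Psi(z^*)\|\le C/\sqrt n . \tag{9}$$

Both $X^*$ and $\Lambda(z^*)$ are entrywise within $C\varepsilon$ of $\hat L$. Taylor's formula and $|w_{ij}-1|\le4\delta$ give

$$\Big\|\Psi(z^*)-\mathcal M(D)-\tfrac12\mathcal M\big(g(\hat L)\circ D\circ D\big)\Big\|\le C\big(\varepsilon|D|_2^2+\delta|D|_2\big). \tag{10}$$

Since $\mathcal M(D)$ has rank at most $K$, (8) and (10) imply $\sigma_{K+1}(\Psi(z^*))\le C(\rho+\delta)^2$. Together with (9), this proves the upper bound.

The lower bound is trivial if $\delta>\rho$. If $\delta\le\rho$, then (8) gives $|D|_\infty\le\kappa_1|D|_2$, so Lemma 8 applies once $C\varepsilon\le t_0$. Recall that $\sigma_{K+1}(M_1+M_2)\ge\sigma_{2K+1}(M_2)$ when $\operatorname{rank}M_1\le K$. For $\varepsilon$ small enough, (10) then gives

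$$\sigma_{K+1}(\Psi(z^*))\ge\Big(\frac{c_0}2-C\varepsilon\Big)|D|_2^2-C\delta|D|_2\ge\frac{c_0}8\rho^2-C\delta^2 .$$

Together with (9), this proves the lower bound. The events excluded in Sections 3.1 and 3.2 have total probability at most $\alpha/2$ for large $m$. ∎

## 4 Proofs of Theorem 2 and Proposition 3

**Upper bounds.** By (2), the test that rejects when $\rho(\hat X)^2>Cm\log m/n$ gives $\rho_{\rm sep}^2\le Cm\log m/n$ for every link satisfying Assumption 1. If $g$ is not rational, apply Theorem 1 with $\alpha=1/4$ and reject when $T>C(n^{-1/2}+\delta^2)$. This gives $\rho_{\rm sep}^2\le C(n^{-1/2}+\delta^2)$. The better of the two tests gives the upper bound in (i).

**The hard instances.** Group the rows into consecutive pairs, and do the same with the columns. This divides the matrix into $2\times2$ blocks. Choose spread matrices $A,B$ whose rows agree within each pair and such that $L=AB^\top$ satisfies $|L|_\infty\le\gamma/2$. For instance, one can duplicate independent uniform points of the ball of radius $\sqrt{\gamma/2}$.

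Let $u,v\in\{-1,1\}^m$ be independent and uniform, subject to having opposite signs within each pair. Put $S=uv^\top$.

Our alternatives have the form $X=X_e+S\circ X_o$, where $X_e$ and $X_o$ are constant on blocks. The two summands have orthogonal row spaces and orthogonal column spaces. By (1), $\sigma_r(L)\ge cm$. So if $|X_e-L|_\infty$ and $|X_o|_\infty$ are small, the top $r$ singular values of $X$ come from $X_e$, and

$$\rho(X)\ge|X_o|_2,\quad\text{with equality if }\operatorname{rank}X_e=r. \tag{11}$$

Let $Q_0$ be the law of one observation under $L$ and uniform sampling. The next lemma is a second moment computation of the kind used for spiked matrices in [10].

**Lemma 9.** *Suppose that the probability measure $Q_S$ has density $1+h_0(\omega,Y)+S_\omega h_1(\omega,Y)$ with respect to $Q_0$. Assume that $h_0,h_1$ do not depend on $S$, depend on $\omega$ only through its block, and satisfy $|h_0|\le\beta_0$ and $|h_1|\le\beta_1$. If $2n\beta_1^2<m$, then*

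$$1+\chi^2\big(\mathbb E_SQ_S^{\otimes n},Q_0^{\otimes n}\big)\le e^{n\beta_0^2}\big(1-4n^2\beta_1^4/m^2\big)^{-1/2}.$$

*Proof.* Let $S'$ be an independent copy of $S$. Each of $S,S'$ sums to zero on every block, while $S\circ S'$ is constant on blocks. The inner product of the two densities in $L^2(Q_0)$ is therefore

$$1+\mathbb E_{Q_0}h_0^2+e^\top Me'.$$

Here $e,e'$ are independent uniform sign vectors of length $m/2$, and $M$ has entries in $[0,4\beta_1^2/m^2]$. Hence $1+\chi^2\le e^{n\beta_0^2}\,\mathbb E\exp(ne^\top Me')$.

Since $\cosh x\le e^{x^2/2}$, replacing $e$ and then $e'$ by standard Gaussian vectors can only increase this expectation. The Gaussian value is $\det(I-n^2M^\top M)^{-1/2}\le(1-n^2\operatorname{tr}M^\top M)^{-1/2}$, and $\operatorname{tr}M^\top M\le4\beta_1^4/m^2$. ∎

In particular, if $n\beta_0^2$ and $n\beta_1^2/m$ are below a small absolute constant, the error probabilities of every test sum to more than $1/2$.

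**Lower bound in (i).** Take $X=L+sS$. By (11), it satisfies Assumption 3 with $\rho(X)=s$. Write $f(X)=f_e+S\circ f_o$, where

$$f_e=\frac{f(L+s)+f(L-s)}2,\qquad f_o=\frac{f(L+s)-f(L-s)}2 .$$

Then $|f_e-f(L)|_\infty\le Cs^2$, and the entries of $f_o$ lie between $cs$ and $Cs$. Under uniform sampling, Lemma 9 applies with $\beta_0=Cs^2$ and $\beta_1=Cs$. Since $n^{-1/2}\le m/n$, we may take $s^2=cn^{-1/2}$.

Next keep the same $X$, and sample it with probabilities

$$\pi_{ij}=\frac{1+S_{ij}\tau_{ij}}{m^2},\qquad\tau=\frac{f(L)-f_e}{f_o}.$$

The matrix $\tau$ is constant on blocks and $|\tau|_\infty\le Cs$. So $\Pi$ is a distribution with uniform marginals, and Assumption 2 holds when $Cs\le\delta$. The parts of $m^2Q_S(\omega,1)$ and $m^2Q_S(\omega,-1)$ that are even in $S_\omega$ are the entries at $\omega$ of

$$f_e+\tau\circ f_o=f(L)\qquad\text{and}\qquad1-f_e-\tau\circ f_o=1-f(L).$$

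Thus $h_0=0$ and $\beta_1\le Cs$, and we may take $s^2=c\min(\delta^2,m/n)$. The two bounds together give (i).

**Lower bound in (ii).** Write $g=R_1/R_0$ with coprime polynomials. As $g$ is analytic on $\mathbb R$, the polynomial $R_0$ has no real zero. By induction on $j$, we have $f^{(j)}/f'=p_j/R_0^{j-1}$ for a polynomial $p_j$. Therefore

$$\frac{f(x+R_0(x)t)-f(x)}{R_0(x)f'(x)}=t+\sum_{j\ge2}\frac{p_j(x)}{j!}\,t^j .$$

The coefficients of the inverse power series in $t$ are again polynomials in $x$. Let $\Theta(x,t)$ be its truncation at order $N=\lceil2/\vartheta\rceil$. Uniformly for $|x|\le\gamma$ and small $t$,

$$f\big(x+R_0(x)\Theta(x,t)\big)=f(x)+R_0(x)f'(x)\,t+O(|t|^{N+1}). \tag{12}$$

Take uniform sampling and

$$X_{ij}=L_{ij}+R_0(L_{ij})\,\Theta(L_{ij},sS_{ij}).$$

This is an entrywise polynomial of bounded degree in $L$ and $S$, so its rank is at most some $k_0(f,r,\vartheta)$. Also $X_e=L+O(s^2)$ and $X_o=sR_0(L)+O(s^3)$. By (11), for small $s$,

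$$\rho(X)\ge\frac s2\min_{|x|\le\gamma}|R_0(x)|,\qquad|X-L|_\infty\le2s\max_{|x|\le\gamma}|R_0(x)| .$$

So Assumption 3 holds for $k\ge k_0$ and $\kappa\ge\kappa_0$.

By (12), Lemma 9 applies with $\beta_0=Cs^{N+1}$ and $\beta_1=Cs$. Choose $s^2=cm/n\le m^{-\vartheta}$. Then $n\beta_0^2\le Cm^{2-\vartheta(N+1)}$, which tends to zero. This proves (ii).

**Proof of (iii).** Take uniform sampling and $X=\sqrt{1+s^2}\,L+sS$. It satisfies Assumption 3 with $\rho(X)=s$. For the probit, $f''(x)=-xf'(x)$, so the terms of order $s^2$ cancel in

$$\tfrac12\Big[f\big(\sqrt{1+s^2}\,x+s\big)+f\big(\sqrt{1+s^2}\,x-s\big)\Big]=f(x)+O(s^4).$$

Lemma 9 applies with $\beta_0=Cs^4$ and $\beta_1=Cs$. We may take $s^2=c\min(m/n,n^{-1/4})$. ∎

**Proof of Proposition 3.** Use $L$ and $S$ as above, and fix an entry $(i,j)$. Reveal $v$ and all of $u$ except the pair containing $i$. Two equally likely matrices remain, with opposite values of $S_{ij}$. They differ by $2s$ in each entry of two rows.

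The Kullback–Leibler divergence between the two laws of the sample is thus at most $Cns^2/m$. By Pinsker's inequality, their total variation distance is at most $Cs\sqrt{n/m}$. This distance equals the expected absolute value of the posterior mean of $S_{ij}$, so it also bounds the second moment of that mean. Hence $\mathbb E(\hat S_{ij}-S_{ij})^2\ge1-Cs\sqrt{n/m}$. Averaging over $(i,j)$ completes the proof. ∎

## Références

[1] S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304, 2024.

[2] T. T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. *J. Mach. Learn. Res.*, 14, 2013.

[3] A. Carpentier, O. Klopp, M. Löffler, and R. Nickl. Adaptive confidence sets for matrix completion. *Bernoulli*, 24(4A), 2018.

[4] Y. Chen and X. Li. Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika*, 109(3), 2022.

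[5] Y. Chen and X. Li. A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272, 2022.

[6] A. Chesher. Testing for neglected heterogeneity. *Econometrica*, 52(4), 1984.

[7] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters. 1-bit matrix completion. *Inf. Inference*, 3(3), 2014.

[8] O. Klopp, J. Lafond, É. Moulines, and J. Salmon. Adaptive multinomial matrix completion. *Electron. J. Stat.*, 9(2), 2015. Numbering as in arXiv:1408.6218.

[9] V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.*, 50(4), 2022.

[10] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 46(5), 2018.

[11] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16, 1997.

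[12] J. Salmon, J. Lafond, O. Klopp, and É. Moulines. Adaptive one-bit matrix completion. Conference note.

[13] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18(12), 1989.

[14] S. L. Zeger, K.-Y. Liang, and P. S. Albert. Models for longitudinal data: a generalized estimating equation approach. *Biometrics*, 44(4), 1988.
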